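\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Choice of strategic variables in multi-player zero-sum games with any number of aliens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which of two strategic variables the players of an $n$-player zero-sum game adopt when they are free to choose. Identical players are indifferent. We let the players differ in a type, and obtain two results under regularity conditions. 1) For every small difference in types, with any number of aliens, all coarse correlated equilibria of the choice game yield one outcome, that in which everybody uses the same variable. Which variable this is depends on the sign of one coefficient in the relation between the variables, and not on the payoffs. 2) Under a curvature condition this variable is strictly dominant for all players but at most one. For a sole alien, however, the \emph{other} variable is weakly dominant as soon as $n\geq 4$. In a linear oligopoly of relative profit maximizers both results hold for arbitrary cost differences.
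\end{abstract}

\begin{description}
\item[Keywords:] multi-player zero-sum game, two strategic variables, alien, endogenous choice, dominant strategy
\item[JEL Classification:] C72, D43, L13
\end{description}

\section{Introduction}

We study a zero-sum game of $n\geq3$ players in which Player $i$ can use either of two strategic variables, $t_i$ and $s_i$. \cite{alien} show that if exactly one player, the \emph{alien}, differs from the rest, and the rest all use the same variable, then the alien's variable does not affect the equilibrium. They also show that the equivalence of variables fails with two aliens. We ask whether the alien is still indifferent when the others disagree, and whether the variables that are finally adopted depend on the payoffs and on the number of aliens.

The players first choose their variables and then the values of these variables. They differ through a real type. Let $b$ be the ratio of $\partial s_i/\partial t_l$, $l\neq i$, to $\partial s_i/\partial t_i$ at a symmetric equilibrium. For small but nonzero differences in types, and under the regularity conditions of Section \ref{model}, Section \ref{main} establishes the following.
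\begin{enumerate}
\item If $b>0$, every pure, mixed or coarse correlated equilibrium of the first stage gives the outcome in which all players use $t_i$'s. The number of aliens is arbitrary.
\item If $b>0$ and a curvature condition holds, $t_i$ is strictly dominant for each player who accounts for at most half of the variance of the types. For a sole alien $t_i$ is weakly dominant if $n=3$, but $s_i$ is weakly dominant if $n\geq4$.
\item If $b<0$, the two variables exchange their roles.
\end{enumerate}

Section \ref{ex} applies these results to relative profit maximization, with outputs as $t_i$'s and prices as $s_i$'s. For linear demand and substitute goods we find the following, with no restriction on the cost differences.
\begin{enumerate}
\item The firms select the Cournot outcome. Among all $2^n$ patterns of competition it has the lowest industry profit and also the lowest consumer surplus.
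\item In the four-firm example of \cite{alien}, the only equilibrium in undominated strategies is their Pattern 2, in which the alien alone sets its price.
\end{enumerate}
We also show that in general games the selection can fail if the asymmetry is large, or if it belongs to pairs of players and not to individuals.

The two-stage game is due to \cite{sv}. In their profit-maximizing duopoly, output is dominant with substitutes and price is dominant with complements\footnote{For more than two profit-maximizing firms see \cite{t01} and \cite{ms}. The latter find that this conclusion can fail when qualities differ.}. In symmetric zero-sum games the choice is irrelevant\footnote{See \cite{t13}, \cite{st16} and \cite{hst}.}. The closest earlier work is \cite{st14}, which finds the two pure equilibria for three relative profit maximizers with linear demand, substitutes and one alien. That result is a special case of Theorem \ref{t1}. The alien's preference for price does not appear with three firms.

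The next section sets up the model, reduces the first stage to a family of quadratic forms with one parameter, and proves the inequalities that we need for these forms.

\section{The model and the gain from a change of variable}\label{model}

Let $N=\{1,\dots,n\}$, $n\geq3$, and $\nu=n-1$. Player $i$ has variables $t_i\in T$ and $s_i\in S$ and a commonly known type $\theta_i\in\Theta$. Here $T$, $S$ and $\Theta$ are open intervals, and $0\in\Theta$. The payoffs are $u_i(t,\theta)$, with $\sum_iu_i=0$, and the variables are related by
\[s_i=f_i(t,\theta),\quad i\in N.\]
The functions $u_i$ and $f_i$ are of class $C^3$. Players differ only in their types: permuting the pairs $(t_i,\theta_i)$ permutes the values of the $u_i$'s, and those of the $f_i$'s, in the same way. Player $k$ is the \emph{sole alien} if all the others have a common type different from $\theta_k$.

In \emph{Pattern} $M\subseteq N$ the members of $M$ use $s_i$'s and the others use $t_i$'s. For each $M$ and $\theta$ we assume that $t\mapsto((f_i)_{i\in M},(t_i)_{i\notin M})$ is a diffeomorphism from $T^n$ onto $S^M\times T^{N\setminus M}$, and that in these coordinates each payoff is quasi-concave in the player's own variable. We describe every outcome by its vector $t$. The game is \emph{quadratic} if $T=S=\Theta=\mathbb R$, the $u_i$'s are polynomials of degree at most two in $(t,\theta)$, and the $f_i$'s are affine in $(t,\theta)$.

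Our first lemma is a differentiable version of the equivalence theorems of \cite{alien} and \cite{hst}.

\begin{lemma}\label{l1}
Let $t$ satisfy the first-order conditions of Pattern $\emptyset$.
\begin{enumerate}
\item If $(t_i,\theta_i)$ is the same for all $i\neq k$, then $t$ satisfies the first-order conditions of Pattern $\{k\}$. The corresponding statement holds for Patterns $N$ and $N\setminus\{k\}$.
\item If $(t_i,\theta_i)$ is the same for all $i$, then $\nabla_tu_i=0$ for every $i$, so $t$ satisfies the first-order conditions of every pattern.
\end{enumerate}
\end{lemma}
\begin{proof}
In 1, the derivatives $\partial u_i/\partial t_k$ sum to zero, the one with $i=k$ is zero, and the others are equal. So all of them vanish. In Pattern $\{k\}$ a deviation by Player $i$ moves only $t_i$ and $t_k$, and therefore has no first-order effect on $u_i$. For $N$ and $N\setminus\{k\}$ use the coordinates $s$. For 2, apply the argument to every $k$.
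\end{proof}

\begin{assumption}\label{a1}
At $\theta=0$ Pattern $\emptyset$ has a symmetric Nash equilibrium, which we normalize to $t=0$. At this point the second-order conditions hold strictly in every pattern, the matrices $(\partial^2u_i/\partial t_i\partial t_l)_{i,l}$ and $(\partial^2u_i/\partial s_i\partial s_l)_{i,l}$ are negative definite, and
\[b=\frac{\partial f_i/\partial t_l}{\partial f_i/\partial t_i}\ \ (l\neq i)\quad\text{satisfies}\quad-\frac1\nu<b<1.\]
\end{assumption}

The matrix conditions are the usual stability conditions for Patterns $\emptyset$ and $N$. Put $\beta=b/(1-b)$, so that $\beta>-1/n$.

We need some notation. A bar denotes the mean of a vector. The indicator vectors of $M$, $\{i\}$ and $N$ are $\one_M$, $\one_i$ and $\one$. Let $V=\{x\in\mathbb R^n:\bar x=0\}$ and $Px=x-\bar x\one$, and write
\[z=Pt,\qquad e=P\theta.\]
For $x,y\in V$ define
\[\Lambda_k(x,y)=nx_ky_k-x\cdot y,\qquad Q_kx=x-\frac n\nu x_kP\one_k,\qquad Q_M=\sum_{k\in M}Q_k.\]
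The operator $Q_k$ is the orthogonal projection of $V$ onto $\{x\in V:x_k=0\}$, and $Q_kx=0$ means that the components $x_i$, $i\neq k$, are equal. Since $n\geq3$, a nonzero $x\in V$ satisfies $Q_kx=0$ for at most one $k$. Writing $\Lambda_k(x)=\Lambda_k(x,x)$, we have
\begin{equation}\label{basic}
\Lambda_k(x)=(n-2)\frac n\nu x_k^2-|Q_kx|^2,\qquad Q_N=\frac{n(n-2)}\nu I.
\end{equation}

By Lemma \ref{l1} the Taylor expansion of $u_i$ at the origin has no linear term in $t$. By symmetry its quadratic terms that contain $t$ are combinations of
\[\bar t^2,\ \ \bar t\bar\theta,\ \ \bar tz_i,\ \ \bar te_i,\ \ \bar\theta z_i,\ \ z_i^2,\ \ |z|^2,\ \ e_iz_i,\ \ e\cdot z,\]
with coefficients independent of $i$. The zero-sum condition removes the first two and ties the last four in pairs. Thus there are constants $\alpha,\gamma,\kappa_1,\kappa_2,\kappa_3$ such that
\begin{equation}\label{exp}
u_i(t,\theta)=u_i(0,\theta)-\frac\alpha{2n}\Lambda_i(z)+\frac{\kappa_1}n\Lambda_i(e,z)+\kappa_2\bar te_i-(\gamma\bar t-\kappa_3\bar\theta)z_i+o(|t|^2+|\theta|^2).
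\end{equation}
Set
\[\sigma=\gamma+(n-2)\alpha,\qquad\sigma'=\gamma+(n-2)(1+n\beta)\alpha,\qquad\delta=\gamma\kappa_1-\alpha\kappa_2.\]

\begin{lemma}\label{l2}
Under Assumption \ref{a1}, $\gamma$, $\sigma$ and $\sigma'$ are positive. For $\theta$ near $0$ each Pattern $M$ has exactly one Nash equilibrium $t^M(\theta)$ near $0$, and $t^M$ is of class $C^2$. Its linear part is $\bar t\one+z^M$, where $\gamma\bar t=\kappa_3\bar\theta$ and, with $d^M=\kappa_1e-\alpha z^M$,
\begin{align}
(\sigma I+\nu\alpha\beta Q_M)d^M&=(\sigma'I-\nu\alpha\beta Q_{N\setminus M})d^M=\delta e,\label{dM}\\
\sigma(z^M-z^\emptyset)&=\nu\beta Q_Md^M.\label{zM}
\end{align}
In a quadratic game these formulas give the unique pure equilibrium for every $\theta$.
\end{lemma}
\begin{proof}
By (\ref{exp}), at $\theta=0$ the linear part of $n\,\partial u_i/\partial t_i$ is $-\sigma z_i-\nu\gamma\bar t$. So the first matrix in Assumption \ref{a1} is negative definite exactly when $\gamma,\sigma>0$. The Jacobian of $f$ in $t$ is a nonzero multiple of $I+\beta\one\one^\top$. After an affine change of the unit of $s_i$, we have $Ps=z$ and $\bar s=(1+n\beta)\bar t$ to first order at $\theta=0$. Hence passing from $t$ to $s$ keeps $\alpha$ and replaces $\gamma$ by $\gamma/(1+n\beta)$. The second matrix condition then gives $\sigma'>0$.

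Let $m=|M|$. At the origin a deviation by Player $i$ in Pattern $M$ has the direction
\[v=(1+m\beta)\one_i-\beta\one_M.\]
Indeed, the components of $v$ sum to one, so $v$ leaves $s_l$ unchanged for $l\in M\setminus\{i\}$ and $t_l$ unchanged for $l\notin M\cup\{i\}$. Since $\nabla_tu_i=0$ at the origin, the variation of this direction with $(t,\theta)$ does not enter the linearized first-order conditions. Differentiating (\ref{exp}) along $v$ and putting $d=\kappa_1e-\alpha z$, we find that these conditions are
\[\bigl[(n-2)d+\nu\beta Q_Md+\kappa_2e-\gamma z\bigr]_i=\bigl(\nu+n\beta|M\setminus\{i\}|\bigr)(\gamma\bar t-\kappa_3\bar\theta),\quad i\in N.\]
Their sum is $0=n\nu(1+m\beta)(\gamma\bar t-\kappa_3\bar\theta)$. So they are equivalent to $\gamma\bar t=\kappa_3\bar\theta$ and
\[(\sigma I+\nu\alpha\beta Q_M)z=[(n-2)\kappa_1+\kappa_2]e+\nu\beta\kappa_1Q_Me.\]
This yields (\ref{dM}) and (\ref{zM}). The two operators in (\ref{dM}) are equal by (\ref{basic}). According to the sign of $\alpha\beta$, one of the two expressions shows that the operator is positive definite.

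The implicit function theorem now gives a locally unique $C^2$ solution of the first-order conditions. The strict second-order conditions persist, and a strict local maximum of a quasi-concave function on an interval is global. So the solution is a Nash equilibrium. In a quadratic game the linearization is exact.
\end{proof}

\begin{assumption}\label{a2}
The functions $t^\emptyset$ and $t^N$ have different derivatives at $\theta=0$.
\end{assumption}

This says that the non-equivalence of the two uniform patterns appears at first order. By (\ref{dM}) and (\ref{zM}) it amounts to $b\neq0$ and $\delta\neq0$. We maintain both assumptions from now on.

In the \emph{choice game} the players simultaneously pick their variables. If Pattern $M$ results, Player $i$ receives
\[U_i^M(\theta)=u_i(t^M(\theta),\theta).\]
Thus, if a non-quadratic game has further equilibria far from the symmetric one, we do not use them as continuations. For $K\subseteq N\setminus\{k\}$ let
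\[G_k(K)=U_k^K-U_k^{K\cup\{k\}},\qquad K'=N\setminus(K\cup\{k\}).\]
$G_k(K)$ is the gain of Player $k$ from using $t_k$ instead of $s_k$ when the rivals in $K$ use $s_i$'s and those in $K'$ use $t_i$'s.

For a number $\eta>0$ define
\[D^M=(\eta I+Q_M)^{-1}e,\qquad\Gamma_k(K)=\Lambda_k(D^{K\cup\{k\}})-\Lambda_k(D^K).\]
Each $\Gamma_k(K)$ is a quadratic form in $e\in V$. When $\alpha\neq0$ we take
\begin{equation}\label{eta}
\eta=\frac{\min\{\sigma,\sigma'\}}{\nu|\alpha\beta|}.
\end{equation}

\begin{lemma}\label{l3}
Let $b>0$. There is $\lambda>0$, independent of $k$ and $K$, such that as $\theta\to0$
\[G_k(K)=o(|e|^2)+\lambda\cdot\begin{cases}\Gamma_k(K)&\text{if }\alpha>0,\\|Q_ke|^2&\text{if }\alpha=0,\\\Gamma_k(K')&\text{if }\alpha<0.\end{cases}\]
If $K$ or $K'$ is empty, the error is $o(|Q_ke|^2)$, and in particular it vanishes when $Q_ke=0$. In a quadratic game there is no error.
\end{lemma}
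\begin{proof}
By (\ref{exp}) and Lemma \ref{l2}, the Taylor polynomial of degree two of $G_k(K)$ is
\[\frac1{2n}\Lambda_k\bigl(d^K+d^{K\cup\{k\}},\,z^K-z^{K\cup\{k\}}\bigr).\]
For $\alpha\neq0$ this equals $[\Lambda_k(d^{K\cup\{k\}})-\Lambda_k(d^K)]/(2n\alpha)$. By (\ref{dM}), $d^M$ is $\delta/(\nu|\alpha|\beta)$ times $D^M$ if $\alpha>0$, and the same multiple of $D^{N\setminus M}$ if $\alpha<0$. For $\alpha=0$ we have $d^M=\kappa_1e$ with $\kappa_1\neq0$, and (\ref{zM}) gives the value $\nu\beta\kappa_1^2|Q_ke|^2/(n\gamma)$. This identifies the leading terms, which are exact in a quadratic game.

Suppose that a $C^2$ function and its gradient vanish on a linear subspace near the origin. Then the same is true of its quadratic Taylor polynomial. The Hessian of their difference tends to zero at the origin, so this difference is $o(1)$ times the squared distance from the subspace. We use this fact twice.

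First take the line $\mathbb R\one$, from which $\theta$ has distance $|e|$. On this line $t^\emptyset$ is symmetric by local uniqueness. By Lemma \ref{l1} all the $t^M$'s coincide there and $\nabla_tu_k=0$. Hence the value and the gradient of $U_k^M$ are independent of $M$, and those of $G_k(K)$ vanish.

Next let $K$ or $K'$ be empty, and take the subspace $E_k=\{\theta:Q_ke=0\}$, from which $\theta$ has distance $|Q_ke|$. By Lemma \ref{l1} and local uniqueness, $G_k(K)=0$ on $E_k$, so its gradient there is orthogonal to $E_k$. But $G_k(K)$ is invariant under permutations of the types of the players other than $k$, so this gradient also lies in $E_k$. It is therefore zero.
\end{proof}

We now compute $\Gamma_k(K)$. If $K$ or $K'$ is empty, $Q_K$ is $0$ or $Q_N-Q_k$, which is scalar on the kernel of $Q_k$ and on its range. Adding $k$ to $K$ leaves the component of $D^K$ in the kernel unchanged, and multiplies the other component by a constant in $(0,1)$. By (\ref{basic}),
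\begin{equation}\label{ends}
\Gamma_k(\emptyset)\text{ and }\Gamma_k(N\setminus\{k\})\text{ are positive multiples of }|Q_ke|^2.
\end{equation}

Now let $j=|K|\geq1$ and $q=|K'|=\nu-j\geq1$. Define the unit vectors
\[g_1=\sqrt{n/\nu}\,P\one_k,\qquad g_2=\sqrt{jq/\nu}\,(\one_K/j-\one_{K'}/q).\]
Then $V$ is the orthogonal sum of their plane and of the spaces $V_K$ and $V_{K'}$ of vectors in $V$ supported on $K$ and on $K'$. Put $F=\eta+j$. The operator $\eta I+Q_K$ acts as $F-n/\nu$ on $V_K$, as $F$ on $V_{K'}$, and on the plane by the positive definite matrix
\[\begin{pmatrix}A&C\\C&B\end{pmatrix},\qquad A=F-\frac j{\nu^2},\quad B=F-\frac{nq}{\nu^2},\quad C=\frac{\sqrt{njq}}{\nu^2}.\]
Define
\[r=\frac CA,\quad H=B-\frac{C^2}A,\quad\xi=(n-2)r,\quad\zeta=1-\xi r,\quad\omega=\frac{2H(H+1)}{(2H+1)A}.\]
These numbers depend only on $n$, $j$ and $\eta$, and $H>0$. From $A>F(1-\nu^{-2})=Fn(n-2)/\nu^2$ we obtain
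\begin{equation}\label{xi}
\xi^2<\frac{jq}{nF^2},\qquad\text{hence}\quad0<\xi<\xi_0:=\sqrt{\frac q{jn}}\quad\text{and}\quad0<\zeta<1.
\end{equation}
Let $(Y,W)$, $(y_0,w_0)$ and $(y_1,w_1)$ be the coordinates along $(g_1,g_2)$ of $e$, $D^K$ and $D^{K\cup\{k\}}$, respectively. Let $\rho$ be the length of the component of $e$ in $V_K\oplus V_{K'}$, and let $Z=W-rY$. Finally, let $\psi(x)=x^{-2}-(x+1)^{-2}$, which is positive and decreasing for $x>0$.

\begin{lemma}\label{l4}
We have $\Gamma_k(K)\geq\Pi+\psi(F)\rho^2$, with equality if $\rho=0$, where
\begin{align}
\Pi&=\frac2H(\xi y_1w_1+w_1^2)+\frac\zeta{H^2}w_1^2\label{p1}\\
&=\frac2{H+1}(\xi y_0w_0+w_0^2)-\frac\zeta{(H+1)^2}w_0^2\label{p0}\\
&=\psi(H)\,Z(\zeta Z+\xi\omega Y).\label{pe}
\end{align}
\end{lemma}
\begin{proof}
Adding $Q_k$ raises $B$, and the eigenvalues on $V_K$ and $V_{K'}$, by one. By (\ref{basic}) these two spaces contribute at least $\psi(F)\rho^2$ to $\Gamma_k(K)$, and nothing if $\rho=0$. In the plane we have
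\[w_0=\frac ZH,\qquad w_1=\frac Z{H+1},\qquad y_l=\frac YA-rw_l\quad(l=0,1).\]
So the plane contributes
\[\Pi=(n-2)(y_1^2-y_0^2)+w_0^2-w_1^2=(w_0-w_1)\bigl[\xi(y_0+y_1)+w_0+w_1\bigr].\]
Expressing this in terms of $(y_1,w_1)$, $(y_0,w_0)$ and $(Y,Z)$ gives the three formulas.
\end{proof}

An individual $\Gamma_k(K)$ can be negative. The next lemma shows that suitable sums are always positive.

\begin{lemma}\label{l5}
Let $\eta>0$, $|M|\geq2$ and $e\neq0$. Then
\[\sum_{k\in M}\Gamma_k(M\setminus\{k\})>0\qquad\text{and}\qquad\sum_{k\in M}\Gamma_k(N\setminus M)>0.\]
\end{lemma}
\begin{proof}
For $M=N$ this follows from (\ref{ends}). Let $M\neq N$. Within each sum $j,q\geq1$ are the same for all terms, and hence so are $H$, $\xi$ and $\zeta$. The coordinates $y_l$, $w_l$ and the length $\rho$ depend on $k$.
\begin{enumerate}
\item In the first sum $K=M\setminus\{k\}$, so $x=D^{K\cup\{k\}}=D^M$ is common to all terms. Let $X=\sum_{i\in M}x_i$. Then $y_1=\sqrt{n/\nu}\,x_k$ and $w_1=\sqrt{jq/\nu}\,\mu_k$, where
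\[\mu_k=\frac{X-x_k}j+\frac Xq.\]
Since $x_k+j\mu_k=\nu X/q$, we have
\[\sum_{k\in M}w_1(\xi_0y_1+w_1)=\frac q\nu\sum_{k\in M}\mu_k(x_k+j\mu_k)=X\sum_{k\in M}\mu_k=\frac nqX^2\geq0.\]
Therefore
\[\sum_{k\in M}w_1(\xi y_1+w_1)\geq\Bigl(1-\frac\xi{\xi_0}\Bigr)\sum_{k\in M}w_1^2.\]
By (\ref{xi}) and (\ref{p1}) the first sum is positive unless $w_1=\rho=0$ for every $k\in M$. In that case $Q_kx=0$ for two different $k$'s, so $x=0$ and $e=0$, which is excluded.

\item In the second sum $K=N\setminus M$, so $x=D^K$ is common to all terms. Let
\[\chi=\frac1{j(q+1)}\sum_{i\in K}x_i.\]
For the $q+1$ members of $M$ write $x_k=-j\chi+\tilde x_k$, so that $\sum_{k\in M}\tilde x_k=0$. Then $y_0=\sqrt{n/\nu}\,x_k$ and $w_0=\sqrt{jq/\nu}\,(n\chi+\tilde x_k/q)$. Hence
\[\sum_{k\in M}w_0(2\xi_0y_0+w_0)=\frac{jq}\nu\sum_{k\in M}\Bigl(n\chi+\frac{\tilde x_k}q\Bigr)\Bigl((n-2)\chi+\Bigl(\frac2j+\frac1q\Bigr)\tilde x_k\Bigr)\geq0,\]
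because the cross terms sum to zero. By (\ref{p0}) and $\zeta<1$, we have $(H+1)\Pi\geq w_0(2\xi y_0+w_0)$. Thus
\[(H+1)\sum_{k\in M}\Pi\geq\Bigl(1-\frac\xi{\xi_0}\Bigr)\sum_{k\in M}w_0^2,\]
and strict positivity follows as in 1.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{l6}
Let $\eta\geq1/2$ and $e\neq0$.
\begin{enumerate}
\item If $e_k^2\leq|e|^2/2$, then $\Gamma_k(K)>0$ for every $K$.
\item If $Q_ke=0$ and both $K$ and $K'$ are nonempty, then $\Gamma_k(K)>0$ for $n=3$, and $\Gamma_k(K)<0$ for $n\geq4$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $K$ or $K'$ is empty, 1 follows from (\ref{ends}), because $Q_ke=0$ implies $e_k^2=(\nu/n)|e|^2$. So let $j,q\geq1$.

We begin with some bounds. Since $AH=F(F-(q+1)/\nu)$ and $A<F$, we have $H\geq F-1\geq1/2$. Thus $2H/(2H+1)\geq1/2$ and $H+1>A$, which give $\omega>1/2$. On the other hand,
\[\omega<\frac{H+1/2}A=\frac{B+1/2}A-r^2,\qquad A-B=\frac{nq-j}{\nu^2}>0.\]
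If $j=1$, then $A-B=1-2/\nu^2\geq1/2$, so $\omega<1-r^2$. If $j\geq2$, then $A>\frac89\cdot\frac52>2$, so $\omega<5/4$. Also $j/F^2\leq4/9$. Together with (\ref{xi}), these show that
\begin{equation}\label{bounds}
\frac12<\omega<\frac54,\qquad\xi^2<\frac49\cdot\frac{n-2}n,\qquad\zeta>1-\frac4{9n},\qquad\omega<\zeta\ \text{ if }n=3.
\end{equation}

In 2 we have $W=\rho=0$ and $Y\neq0$. By (\ref{pe}),
\[\Gamma_k(K)=\psi(H)r^2Y^2[\zeta-(n-2)\omega].\]
By (\ref{bounds}) this is positive for $n=3$. For $n\geq4$ it is negative, because $(n-2)\omega>1>\zeta$.

To prove 1, suppose that $\Gamma_k(K)\leq0$. If $Y=0$, Lemma \ref{l4} gives $Z=\rho=0$ and so $e=0$. Hence we may scale $e$ so that $Y=1$. By (\ref{pe}), $Z=-\tau\xi\omega/\zeta$ for some $\tau\in[0,1]$, and
\[W=\xi\Bigl(\frac1{n-2}-\frac{\tau\omega}\zeta\Bigr),\qquad\rho^2\leq\frac{\psi(H)\omega^2}{\psi(F)\zeta}\,\xi^2\tau(1-\tau).\]
If $n=3$, then $\rho=0$ and $W^2\leq\xi^2$. If $n\geq4$, then $\zeta>8/9$, $F/A<9/8$ and $(\omega/\zeta)^2<2$. Using $H\geq F-1$ and $F\geq3/2$, we get
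\[\frac{\psi(H)\omega^2}{\psi(F)\zeta}=\frac{F^2}{A^2\zeta}\cdot\frac{4(F+1)^2}{(2H+1)(2F+1)}\leq\Bigl(\frac98\Bigr)^3\frac{2F+2}{2F-1}\cdot\frac{2F+2}{2F+1}\leq\Bigl(\frac98\Bigr)^3\frac{25}8<\frac92.\]
Consequently
\[W^2+\rho^2\leq\xi^2\Bigl[\max\Bigl\{\frac14,2\tau^2\Bigr\}+\frac92\tau(1-\tau)\Bigr]\leq\frac{81}{40}\xi^2.\]
In both cases (\ref{bounds}) gives $W^2+\rho^2<(n-2)/n$. Since $e_k^2=\nu/n$, we obtain $|e|^2=1+W^2+\rho^2<2e_k^2$. This proves 1.
\end{proof}

\section{The main results}\label{main}

A \emph{coarse correlated equilibrium} of the choice game is a lottery over patterns at which no player gains by unconditionally adopting one of the variables\footnote{The concept is due to \cite{mv}. Adding up the gains from deviations is a standard way to prove its uniqueness. On games with a unique coarse correlated equilibrium see \cite{sw}.}. Every pure or mixed Nash equilibrium is of this kind. In the theorems below, ``for small $\theta$'' means for all $\theta$ in some neighborhood of $0$. In a quadratic game it means for all $\theta\in\mathbb R^n$.

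\begin{theorem}\label{t1}
Let $b>0$. For small $\theta$ whose components are not all equal, the following hold.
\begin{enumerate}
\item If there is no sole alien, the only coarse correlated equilibrium is that all players choose $t_i$'s.
\item If Player $k$ is the sole alien, the coarse correlated equilibria are exactly the lotteries over Patterns $\emptyset$ and $\{k\}$.
\end{enumerate}
In both cases the outcome is $t^\emptyset(\theta)$ with probability one.
\end{theorem}
\begin{proof}
\begin{enumerate}
\item For $M\subseteq N$ put
\[R(M)=\sum_{k\in M}G_k(M\setminus\{k\}),\qquad R^*(M)=\sum_{k\in M}G_k(N\setminus M).\]
Let $|M|\geq2$. If $\alpha>0$, the leading terms given by Lemma \ref{l3} are $\lambda$ times the two sums in Lemma \ref{l5}. If $\alpha<0$, they are the same in the opposite order. If $\alpha=0$, both are $\lambda\sum_{k\in M}|Q_ke|^2$. In each case they are positive definite forms on $V$, and the errors are $o(|e|^2)$. As there are finitely many patterns, for small $\theta$ with $e\neq0$ we have
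\begin{equation}\label{R}
R(M)>0\quad\text{and}\quad R^*(M)>0\qquad\text{whenever }|M|\geq2.
\end{equation}
By (\ref{ends}) and the sharper error bound in Lemma \ref{l3}, $R(\{k\})=G_k(\emptyset)$ is zero if $k$ is the sole alien, and positive otherwise. Also $R(\emptyset)=0$.

\item Let the random pattern $M$ be a coarse correlated equilibrium. By always choosing $t_k$, Player $k$ gains $G_k(M\setminus\{k\})$ when $k\in M$, and nothing otherwise. The expected gain is not positive. Summing over $k$, we see that the expectation of $R(M)$ is not positive. By step 1, with probability one $M$ is empty or consists of the sole alien.

\item Conversely, Pattern $\emptyset$ is a Nash equilibrium of the choice game, since $G_i(\emptyset)\geq0$ for all $i$. Let $k$ be the sole alien. Then $G_k(\emptyset)=0$. The numbers $G_i(\{k\})$, $i\neq k$, are equal by symmetry, and their sum $R^*(N\setminus\{k\})$ is positive by (\ref{R}). So Pattern $\{k\}$ is also a Nash equilibrium, and every lottery over the two is a coarse correlated equilibrium. Finally, $t^{\{k\}}(\theta)=t^\emptyset(\theta)$ by Lemma \ref{l1}.\qedhere
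\end{enumerate}
\end{proof}

In the duopoly of \cite{sv} the selected variable is dominant for everybody. That is not so here.

\begin{theorem}\label{t2}
Let $b>0$, $\alpha\neq0$ and $\eta\geq1/2$, with $\eta$ as in (\ref{eta}). For small $\theta$ whose components are not all equal, the following hold.
\begin{enumerate}
\item Choosing $t_k$ is strictly dominant for every Player $k$ such that
\[(\theta_k-\bar\theta)^2\leq\frac12\sum_{i\in N}(\theta_i-\bar\theta)^2,\]
and hence for at least $n-1$ players.
\item A sole alien $k$ is indifferent when all the others use the same variable. At every other profile of their variables, the alien strictly prefers $t_k$ if $n=3$, and strictly prefers $s_k$ if $n\geq4$.
\item With a sole alien $k$ the choice game has exactly one equilibrium in weakly undominated strategies. It is Pattern $\emptyset$ if $n=3$, and Pattern $\{k\}$ if $n\geq4$.
\end{enumerate}
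\end{theorem}
\begin{proof}
\begin{enumerate}
\item By Lemma \ref{l6} and compactness of the unit sphere, all the forms $\Gamma_k(K)$ are bounded below by a positive multiple of $|e|^2$ on the closed cone $e_k^2\leq|e|^2/2$. By Lemma \ref{l3}, $G_k(K)>0$ there for every $K$ and small $\theta$. Two players cannot both account for more than half of $|e|^2$.
\item The indifference is Lemma \ref{l1}. Let $K$ and $K'$ be nonempty. On the line $Q_ke=0$, both $\Gamma_k(K)$ and $\Gamma_k(K')$ are nonzero multiples of $|e|^2$ with the sign given in Lemma \ref{l6}. By Lemma \ref{l3}, $G_k(K)$ has this sign for small $\theta$.
\item Every $i\neq k$ has $e_i^2=|e|^2/(n\nu)$, so $t_i$ is strictly dominant by 1. By 2 the alien has a weakly dominant variable, which is $t_k$ for $n=3$ and $s_k$ for $n\geq4$.\qedhere
\end{enumerate}
\end{proof}

Exchanging the two variables gives the remaining case.

\begin{theorem}\label{t3}
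If $b<0$, Theorems \ref{t1} and \ref{t2} hold with the choices $t_i$ and $s_i$ exchanged and each pattern replaced by its complement.
\end{theorem}
\begin{proof}
The exchange preserves the model and, by Lemma \ref{l1}, the symmetric equilibrium. It replaces $\beta$ by $-\beta/(1+n\beta)>0$, so the new $b$ lies in $(0,1)$. The other conditions in Assumptions \ref{a1} and \ref{a2} are symmetric in the two variables. With the unit of $s_i$ used in the proof of Lemma \ref{l2}, $\alpha$ is unchanged and $(\sigma,\sigma')$ becomes $(\sigma',\sigma)/(1+n\beta)$. Hence $\eta$ is unchanged.
\end{proof}

\section{Various examples}\label{ex}

Our first example is an oligopoly of $n$ firms with outputs $x_i$, arbitrary constant marginal costs $c_i$, and inverse demand functions
\[p_i=a-x_i-b\sum_{l\neq i}x_l,\qquad-\frac1\nu<b<1,\quad b\neq0.\]
Like \cite{alien}, we use the linear formulas without non-negativity constraints. With $\pi_i=(p_i-c_i)x_i$, Firm $i$ maximizes
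\[\varphi_i=\pi_i-\frac1\nu\sum_{l\neq i}\pi_l=\frac n\nu(\pi_i-\bar\pi).\]
Take $t_i=x_i$, $s_i=p_i$, $\theta_i=a-c_i$ and $u_i=\pi_i-\bar\pi$. The game is quadratic, and
\[\alpha=2(1-b),\qquad\gamma=2(1-b)+nb,\qquad\kappa_1=\kappa_2=\kappa_3=1,\qquad\delta=nb.\]
The demand matrix is negative definite, so every pattern gives a system of coordinates. When Firm $i$ deviates, each rival has a fixed output or a fixed price, so the rival's profit is affine in the deviation. The profit of Firm $i$ is strictly concave in it, because $\Delta p_i\Delta x_i=\Delta p\cdot\Delta x<0$. The numbers $\gamma$, $\sigma$ and $\sigma'$ are positive, and
\[\eta=\frac n{2\nu}+\frac{\min\{1-b,\,1+\nu b\}}{|b|}>\frac12.\]
Thus all three theorems apply to all cost vectors. Unless the costs are all equal, the firms select the Cournot outcome if the goods are substitutes, and the Bertrand outcome if they are complements.

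Let $b>0$. By Lemma \ref{l2} the mean output $\bar x=\bar\theta/\gamma$ is the same in all patterns, and
\[d^M=\frac n{2\nu}(\eta I+Q_M)^{-1}e.\]
In equilibrium $p_i-c_i+(1-b)x_i=\theta_i-nb\bar x$ and $p_i-c_i-(1-b)x_i=d_i^M$. Hence
\begin{equation}\label{profit}
\pi_i=\frac{(\theta_i-nb\bar x)^2-(d_i^M)^2}{4(1-b)}.
\end{equation}
Consumer surplus is $\frac12[(1-b)|x|^2+b(n\bar x)^2]$. This equals $|e-d^M|^2/(8(1-b))$ plus a term independent of $M$. Now $d^\emptyset=\ell e$ with $\ell=n/(2\nu\eta)<1$, and the symmetric operator $e\mapsto d^M$ has its eigenvalues in $(0,\ell]$. So $|d^M|<|d^\emptyset|$ and $|e-d^M|>|e-d^\emptyset|$ unless $d^M=d^\emptyset$. Therefore every pattern whose outcome differs from the selected one gives both a larger industry profit and a larger consumer surplus.

For an illustration take four firms A, B, C and D with $b=1/2$, $a=10$, $c_A=c_B=c_C=5$ and $c_D=1$. Outputs and margins are positive in every pattern. From (\ref{profit}) the relative profit of the alien, Firm D, is as follows, to four decimal places.
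\begin{center}
\begin{tabular}{l|cccc}
Number of rivals that set prices&0&1&2&3\\\hline
D sets its output&11.3600&11.7200&11.8482&11.9053\\
D sets its price&11.3600&11.7218&11.8485&11.9053
\end{tabular}
\end{center}
The outer columns are the two equivalences of \cite{alien}. The inner columns show the weak dominance of price (an example of Theorem \ref{t2}).

Next let the inverse demand be any symmetric system, and let the cost of Firm $i$ be $c(x_i)-\theta_ix_i$. Suppose that the conditions of the model and Assumption \ref{a1} hold, with $t_i$ measured from the symmetric equilibrium output. Again $\kappa_1=\kappa_2=1$, and (\ref{exp}) gives
\[\delta=\gamma-\alpha=-\frac{n^2}{n-2}\frac{\partial^2u_i}{\partial x_i\partial x_l},\quad l\neq i.\]
So Assumption \ref{a2} only requires that $b\neq0$ and that the reaction functions in outputs are not flat. By Theorem \ref{t1}, with substitute goods any small cost difference selects the Cournot outcome, whether the outputs are strategic substitutes or strategic complements.

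Finally, two games mark the limits of Theorem \ref{t1}. In both, $n=3$ and $s_i=t_i+b\sum_{l\neq i}t_l$ with $b=1/20$. Each payoff is strictly concave in the player's own variable in every pattern. Pattern $\emptyset$ has the unique equilibrium $t=0$, with zero payoffs.
\begin{enumerate}
\item A large asymmetry with only one alien. Let
\[u_1=-t_1^2+\tfrac12t_2^2+\tfrac1{16}t_3^2+t_1t_3+t_2,\]
let $u_2$ be obtained by exchanging $t_1$ and $t_2$, and let $u_3=-u_1-u_2$. The first-order conditions of Pattern $\{1\}$ are
\[t_3=2t_1,\qquad t_3-2t_2=b(t_1+1),\qquad\tfrac14t_3+t_1+t_2=b(1+t_3-t_1).\]
They give $t=(6,1,12)/194$, and $u_1>0$ there.
\item An arbitrarily small asymmetry between pairs of players. With indices modulo 3 and $\varepsilon\neq0$, let
\[u_i=-t_i^2+\tfrac12(t_{i+1}^2+t_{i-1}^2)+\varepsilon(t_{i+1}-t_{i-1}).\]
The equilibrium of Pattern $\{3\}$ is $t=(b\varepsilon/2,-b\varepsilon/2,0)$, where $u_3=(b+b^2/4)\varepsilon^2>0$.
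\end{enumerate}
In both games some player gains by leaving Pattern $\emptyset$, although $b>0$.

\section{Concluding remarks}

We have studied the choice of strategic variables in zero-sum games whose players differ in their types. Small differences remove the complete indifference of the symmetric game and select a single outcome, and the sign of $b$ alone decides which one. Under the curvature condition of Theorem \ref{t2}, a sole alien is indifferent only in the two situations found by \cite{alien}. With four or more players, in every other situation the alien prefers the variable that the rest reject in equilibrium. We have assumed scalar variables and differentiable payoffs, and have not treated the general strategy spaces of that paper.

\end{document}
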